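# Spontaneous Revival and Plasticity Loss in a Single ReLU Trained by SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Neuron death is a leading explanation for plasticity loss. Farias and Jozefiak (2024) proved that an adversarial target traps a single ReLU forever under population gradient descent. Their inputs are Gaussian, however, so the trapped neuron never quite stops firing. We ask whether it escapes when trained online, by SGD with a constant step size $\alpha$.

It does, almost surely, at a time $\tau$ that is triply exponential in $1/\alpha$. Without regularization, $\log\log\tau/(4\alpha e^{1/(2\alpha)})$ converges in law to a standard exponential as $\alpha\to0$. At time $\tau$, one update raises the firing rate from almost zero to about one half.

This revival does not restore plasticity. Unregularized SGD either converges to the target or diverges, and it diverges with positive probability from every nondegenerate initialization other than the target, however small $\alpha$ is. With any $L_2$ penalty, the neuron fires only $(\log T)^{\theta/2+o(1)}$ times in $T$ steps, for an explicit exponent $\theta$. Its average regret then converges almost surely to that of the zero predictor, even if it starts at the target.

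## 1 Introduction

*Plasticity loss* is the decline in a network's ability to learn as it is trained on one task after another. It is commonly accompanied by inactive neurons and growing weights (Dohare et al., 2024). One family of remedies reinitializes neurons that appear to have died. Self-Normalized Resets (SNR), due to Farias and Jozefiak (2024), does so when the time since a neuron last fired is unusually long for that neuron.

To explain why resets are needed, Farias and Jozefiak study one ReLU with a bias and Gaussian inputs. An adversary chooses a target whose active half-space is disjoint from the learner's. Under population gradient descent the two half-spaces stay disjoint, with or without $L_2$ regularization, and the learner never beats the zero predictor.

That theorem concerns exact gradients, whereas inter-firing times belong to a stream of samples. The distinction matters for a dying neuron. Its expected gradient is tiny, but the rare inputs that make it fire are very large. This suggests three questions. If the neuron is trained on the stream and never reset, does it come back? How long does that take? Does it then learn?

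### 1.1 Contributions

1. **The Revival Time.** Against the adversary of Farias and Jozefiak, the neuron almost surely fires on an input with a nonzero label. The first such time satisfies $\mathbb P(\tau>T)=(\log T)^{-\theta/2+o(1)}$ (Theorem 3.1). We find the limit law of $\tau$ for small step sizes, and the weights just after it (Theorem 3.2).

2. **Divergence at Arbitrarily Small Step Sizes.** Without regularization, almost surely the weights either converge to the target or tend to infinity. Divergence has positive probability from every nondegenerate start other than the target. Against the adversary, its probability tends to one as $\alpha\to0$ (Theorem 3.3).

3. **Plasticity Loss Without an Adversary.** With any positive $L_2$ penalty, average regret tends almost surely to the loss of the zero predictor, for all nondegenerate targets and initializations. We determine the exact exponent of the number of firings (Theorem 3.4).

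### 1.2 Related Literature

**Learning a Single ReLU.** Convergence without a bias is studied by Soltanolkotabi (2017) and Yehudai and Shamir (2020). With a bias, Vardi et al. (2021) prove linear convergence of gradient descent from initializations that beat the zero predictor, and give failure examples for bounded inputs. Yehudai and Shamir (2020) and Wu et al. (2023) show that SGD can fail for particular non-Gaussian inputs. The closest result is Theorem 3.2 of Farias and Jozefiak (2024), recalled below. We know of no earlier description of the long-run behavior of SGD for a biased Gaussian ReLU from arbitrary initializations.

**Dying Neurons.** A neuron that is inactive on every possible input receives no gradient, a fact used by Cheridito et al. (2020) to prove non-convergence. Douglas and Yu (2018) argue that apparently dying units may instead be converging slowly. Cornacchia et al. (2021) describe how label noise drives biases negative. Fang et al. (2026) observe that silent units in deep networks often return when their inputs change, but not while their inputs stay fixed. We treat a fixed input distribution with unbounded support.

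**Rare Events in SGD.** Multiplicative gradient noise produces heavy tails (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021) and attraction to degenerate subnetworks (Chen et al., 2023). Gess and Heydecker (2026) describe loss spikes through a Cramér exponent of a random product. Our $\theta$ is an exponent of this classical kind, and Lemmas B.2 and B.4 use the associated martingale method. Large-deviation analyses of SGD give transition times that are singly exponential in the inverse step size (Azizian et al., 2025).

### 1.3 Roadmap of the Paper

Section 2 defines the algorithm and illustrates the mechanism. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Algorithm

Let $x=(\xi,1)$ with $\xi\sim\mathcal N(0,I_d)$, and let $\sigma(s)=\max(s,0)$. For a target $v\in\mathbb R^{d+1}$, the loss and the average regret are
$$L(w)=\mathbb E\big[(\sigma(w^\top x)-\sigma(v^\top x))^2\big],\qquad R_T=\frac1T\sum_{t<T}L(w_t).$$
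We run online SGD on $L(w)+\frac\lambda2\|w\|^2$, where $\lambda\ge0$. Put
$$\gamma=2\alpha,\qquad \rho=1-\alpha\lambda,\qquad \beta=\gamma/\rho .$$

> **Algorithm 1: Online SGD for a single ReLU.** For $t=0,1,2,\dots$, draw a fresh input $x_t$.
>
> **Idle step:** if $w_t^\top x_t<0$, set $w_{t+1}=\rho w_t$.
>
> **Firing:** otherwise, set $w_{t+1}=\rho w_t-\gamma r_tx_t$, where $r_t=w_t^\top x_t-\sigma(v^\top x_t)$.

A firing is *informative* if $v^\top x_t>0$, and *blind* otherwise. A blind update does not involve the target.

**Example 2.1 (The mechanism, heuristically).** Let $d=1$ and $\lambda=0$. Suppose the learner fires on $\xi\ge z$, with $z$ large, and the target is active on a half-line pointing the other way. A firing input is about $z+E/z$, with $E$ a standard exponential. The update barely changes the bias and multiplies the slope by about $1-\gamma E$. So $\log z$ grows by about $\gamma$ per firing, while the wait for a firing is about $e^{z^2/2}$.

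With probability $e^{-1/\gamma}$ the multiplier is negative, and the neuron turns to face the target. By then $\log z$ is of order $\gamma e^{1/\gamma}$, which accounts for the three exponentials. At the next firing both the input and the label have order $z$, so the update has order $\gamma z^2$.

## 3 Theoretical Analysis

### 3.1 Preliminaries

Write $w=(u,b)$ and $v=(\tilde v,v_{d+1})$ with $u,\tilde v\in\mathbb R^d$. The *depth* of $w$ is $z=-b/\|u\|$. Its firing rate is $p(w)=\bar\Phi(z)$, where $\bar\Phi$ is the standard Gaussian tail. Throughout, $d\ge1$ and
$$u_0\ne0,\qquad \tilde v\neq0,\qquad 0<\alpha\le\frac1{2(d+4)+\lambda}. \tag{1}$$
The last condition gives $\beta\le1/(d+4)$.

The function
$$F(q)=\int_0^{1/\beta}e^{-s}(1-\beta s)^{-q}\,ds$$
is continuous and strictly increasing on $[0,1)$, with $F(0)<1$ and $F(1^-)=\infty$. We define $\theta\in(0,1)$ by $F(\theta)=1$.

### 3.2 Adversarial Target Weights

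The adversary of Farias and Jozefiak is given by
$$b_0\le0,\qquad \tilde v=-u_0,\qquad v_{d+1}<-b_0. \tag{2}$$
Their Theorem 3.2 states that, under (2), population gradient descent with $\alpha<1/(2(d+1))$ and $\lambda<2d$ has $R_T\ge L(0)$ for every $T$. Let $\tau$ be the time of the first informative firing of Algorithm 1.

**Theorem 3.1 (Tail of the revival time).** *Under (2), $\tau$ is almost surely finite, and*
$$\mathbb P(\tau>T)=(\log T)^{-\theta/2+o(1)}\qquad(T\to\infty).$$

In particular, even $\log\tau$ has infinite mean. The next theorem gives the typical size of $\tau$ and justifies calling it a revival.

**Theorem 3.2 (Limit law).** *Fix $d$, $\lambda\ge0$, and $w_0,v$ satisfying (2). As $\alpha\to0$,*
$$\frac{\log\log\tau}{4\alpha\exp\big(\frac1{2\alpha}-\frac\lambda2\big)}\ \Longrightarrow\ \mathrm{Exp}(1).$$
*Moreover, in probability,*
$$\min_{t\le\tau}L(w_t)\ge L(0)-o(1),\qquad p(w_\tau)=\tau^{-1+o(1)},\qquad \frac{w_{\tau+1}}{4\alpha\log\tau}\to(\tilde v,0).$$

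Thus $2\alpha\log\log\log\tau\to1$ and $p(w_{\tau+1})\to1/2$ in probability. The revived neuron points in the right direction, but its norm is doubly exponential in $1/\alpha$.

### 3.3 Arbitrary Target Weights Without Regularization

**Theorem 3.3 (Convergence or divergence).** *Let $\lambda=0$.*

*(a) Almost surely, either $w_t\to v$ or $\|w_t\|\to\infty$. In the second case $\liminf_T R_T\ge L(0)$.*

*(b) If $w_0\ne v$, then $\mathbb P(\|w_t\|\to\infty)>0$. Consequently $\liminf_T\mathbb E[R_T]>0$.*

*(c) For fixed $w_0,v$ satisfying (2), $\mathbb P(\|w_t\|\to\infty)\to1$ as $\alpha\to0$.*

**Remarks.** At a firing, $r\,(w-v)^\top x\ge r^2$. So the expected change of $\|w-v\|^2$ in one step is at most
$$\mathbb E\big[(\gamma^2\|x\|^2-2\gamma)\,r^2\,;\ w^\top x\ge0\big].$$
For small $\alpha$ this is nonpositive in a neighborhood of $v$, so convergence in (a) does occur.

In the model without biases, $r$ is positively homogeneous in $x$, and the display equals $(\gamma^2(d+2)-2\gamma)\,\mathbb E[r^2;w^\top x\ge0]\le0$ everywhere. The iterates are then almost surely bounded. Divergence is therefore an effect of the bias.

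### 3.4 Arbitrary Target Weights With $L_2$ Regularization

Weight decay is the natural response to growing weights. Let $N_T$ be the number of firings before time $T$.

**Theorem 3.4 (Failure from every initialization).** *Let $\lambda>0$. Almost surely,*

*(a) $N_T=(\log T)^{\theta/2+o(1)}$;*

*(b) $|R_T-L(0)|\le T^{-1+o(1)}$;*

*(c) $\limsup_t p(w_t)\ge1/2$ and $\limsup_t\|w_t\|=\infty$.*

**Remarks.** The neuron revives infinitely often, yet it is nearly silent for all but a vanishing fraction of the time. The exponent depends only on $\beta$.

The theorem includes $w_0=v$. From that point, population gradient descent with the same parameters has $R_T\le\lambda\|v\|^2/2$. Indeed, its regularized loss is nonincreasing, by the bound $L(w')\le L(w)+\nabla L(w)^\top(w'-w)+(d+1)\|w'-w\|^2$ (Farias and Jozefiak, 2024, Lemma D.1).

## 4 Discussion and Limitations

**Implications for Resets:** Sampling noise removes the adversarial trap but does not give vanishing regret. Under (1), Algorithm 1 has vanishing expected average regret only when $\lambda=0$ and $w_0=v$.

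**What a Dying Neuron Looks Like:** The hypothesis test behind SNR models death as a firing rate of exactly zero. Here that never happens. Instead, the inter-firing times of a dying neuron grow doubly exponentially in the number of firings.

**Dormancy and Weight Growth:** In this model the first causes the second. A neuron that has been dormant for time $\tau$ wakes with weights of order $\alpha\log\tau$.

**Limitations:** The typical revival time is far beyond any experiment at ordinary step sizes. Theorems 3.3(b) and 3.4 concern infinite horizons and are compatible with long periods of accurate learning. We use a constant step size, batch size one, and Gaussian tails; with bounded inputs a neuron can stop firing altogether. We do not analyze SGD with resets. We also leave open the growth rate of the weights on the divergence event.

## Appendix A: The Chain of Firings

### A.1 Notation

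Put $a=\|u\|$, $\hat u=u/a$, $\hat v=\tilde v/\|\tilde v\|$, $m=\hat v^\top\hat u$ and $\kappa=v_{d+1}/\|\tilde v\|$. Positive constants $c,C$ may depend on $d,v,\alpha,\lambda$ and on the fixed parameters of a statement. They never depend on the current weights.

The updated vector $\rho u-\gamma r\xi$ is piecewise polynomial in $\xi$, and each polynomial equals $\rho u$ at $\xi=0$. Hence almost surely $u_t\neq0$ for all $t$, and there are infinitely many firings.

Let $W_n$ and $W_n^+$ be the weights just before and just after firing $n=0,1,\dots$. Idle steps change neither $z$ nor $\hat u$. Thus $W_{n+1}=\rho^jW_n^+$ with probability $p(1-p)^j$, where $p=p(W_n^+)$. Write $z_n,\hat u_n,m_n$ for the quantities attached to $W_n$. A superscript $+$ denotes a value after a firing.

Given the past and the fact that a step fires, its input is
$$\xi=X\hat u+G,\qquad X=z+Y.$$
Here $X$ is a standard Gaussian conditioned to exceed $z$, and $G$ is an independent standard Gaussian on $\hat u^\perp$. We have
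$$w^\top x=aY,\qquad v^\top x=\|\tilde v\|\,(mX+\hat v^\top G+\kappa). \tag{3}$$
A blind firing gives
$$u^+=\rho a\big[(1-\beta XY)\hat u-\beta YG\big],\qquad z^+=\frac{z+\beta Y}{J},\qquad J^2=(1-\beta XY)^2+\beta^2Y^2\|G\|^2. \tag{4}$$
We call a firing a *flip* if $\beta XY\ge1$.

Finally, the contribution of idle inputs to the loss gives
$$L(w)\ge L(0)-\mathbb E\big[\sigma(v^\top x)^2;\ w^\top x\ge0\big]. \tag{5}$$

### A.2 Supporting Propositions

**Proposition A.1.** *The following hold at a firing.*

*(i) The density of $X$ is at most $1+\max(z,0)$. If $m\ge0$, then $\mathbb P(v^\top x\ge1)\ge c$.*

*(ii) For $z\ge0$, the variable $E=\log(\bar\Phi(z)/\bar\Phi(X))$ is standard exponential, and*
$$zY\le E,\qquad Y^2\le XY\le2E,\qquad E\le Y(X+1),\qquad z^2|XY-E|\le E+E^2.$$

*(iii) For $z\ge1$, the density of $XY$ is at most $2$. It converges pointwise to the standard exponential density as $z\to\infty$.*

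*Proof.* The Gaussian hazard rate $h=-\bar\Phi'/\bar\Phi$ is increasing, and $s\le h(s)\le s+\min(1,1/s)$ for $s\ge0$. For $z\ge0$, the density of $Y$ is
$$h(z)e^{-zy-y^2/2},\qquad y\ge0. \tag{6}$$
For $z<0$, the density of $X$ is at most $\sqrt{2/\pi}$. Also, $X$ stochastically dominates a standard Gaussian. Together with (3), these facts prove (i).

For (ii), $\bar\Phi(X)/\bar\Phi(z)$ is uniform and $E=\int_z^Xh$. So $zY+Y^2/2\le E\le Yh(X)$, which implies each inequality.

For (iii), the density of $XY$ at $y(z+y)$ is (6) divided by $z+2y$. ∎

**Proposition A.2.** *We have $q^*:=2(d+1)\theta<1/4$. In particular, $\theta<1/16$.*

*Proof.* Since $(1-\beta s)^{-q}\ge e^{q\beta s}$, we have $F(q)\ge(1-e^{q-1/\beta})/(1-q\beta)$. This exceeds $1$ when $e^{-1/\beta}/(q\beta)<e^{-q}$. For $q=1/(8(d+1))$, the left side is at most $8(d+1)(d+4)e^{-(d+4)}\le80e^{-5}<0.54<e^{-q}$. ∎

**Lemma A.3 (Jumps in depth).** *If $z\le Z_0$ with $Z_0\ge1$, then $\mathbb P(z^+>\zeta)\le CZ_0^3\zeta^{-1/4}$ for all $\zeta>0$. This also holds if all labels are replaced by zero.*

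*Proof.* We may assume $\zeta\ge16$. Condition on $G$ and let $s=\beta r/a$, a function of $X$ with at most two affine pieces. Since $z^+=(z+s)/\|\hat u-s\xi\|$, the event $z^+>\zeta$ implies $|1-sX|<(Z_0+|s|)/\zeta$.

Let $A=Z_0+\zeta^{1/8}$. Outside an event of probability $CZ_0\zeta^{-1/4}$, we have $\zeta^{-1/4}\le|X|\le A$. Then $|s|\le\zeta^{1/4}(1+|1-sX|)$, so $z^+>\zeta$ implies $|1-sX|\le\varepsilon:=3Z_0\zeta^{-3/4}$.

On each piece, $1-sX$ agrees with a polynomial $P$ of degree at most two with $P(0)=1$. Suppose $|P|\le\varepsilon$ on a subset of $[-A,A]$ of measure $l$. Lagrange interpolation at three points of that set separated by $l/3$ gives $1\le27\varepsilon A^2/l^2$. So the remaining probability is at most $CZ_0A\sqrt\varepsilon\le CZ_0^3\zeta^{-1/4}$. ∎

**Lemma A.4 (Flips).** *Fix $A\ge0$. If $z\ge-A$ and $m<0$, then with probability at least $c$ the firing is blind and $m^+\ge0$. Consequently, if $z_0\ge0$, the index $\nu$ of the first informative firing satisfies $\mathbb P(\nu\ge n)\le Ce^{-cn}$.*

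*Proof.* Consider the event
$$X\ge|\kappa|,\qquad \beta XY\ge1,\qquad \hat v^\top G\le-|\kappa|\sqrt{1-m^2}.$$
The probability of the first two conditions is positive and continuous in $z$, and it tends to $e^{-1/\beta}$ as $z\to\infty$. The third is independent of them and has probability at least $\bar\Phi(|\kappa|)$.

On this event the firing is blind by (3), because $|m|+\sqrt{1-m^2}\ge1$. Then (4) gives $m^+\ge0$.

Blind firings preserve $z\ge0$. By Proposition A.1(i), from any state with $z\ge0$, one of the next two firings is therefore informative with probability at least $c$. ∎

## Appendix B: The Revival Time

### B.1 Runs of Blind Firings

The *free chain* applies (4) at every firing, whatever the label. It agrees with $(z_n,\hat u_n)$ for $n\le\nu$. We still call one of its firings blind when the input satisfies $v^\top x\le0$.

A flip normally ends a run of blind firings. The exception occurs when $\hat u$ is almost orthogonal to $\hat v$, and we first show that this is rare.

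**Lemma B.1.** *Let $0<q<\theta$. The free chain started at $z_0\ge1$ satisfies $\mathbb E|m_n|^{-q}\le Cz_0^{q^*}$ for all $n\ge1$.*

*Proof.* For $d=1$ we have $|m_n|=1$. Let $d\ge2$ and $0<\varepsilon<1$. Encode the state after one firing as
$$y_1=\frac{\hat u_1}{z_1}=\frac{(1-\beta XY)\hat u_0-\beta YG}{z_0+\beta Y}\in\mathbb R^d.$$
The derivative in $Y$ of its component along $\hat u_0$ is
$$-\beta\,\frac{z_0^2+2z_0Y+\beta Y^2+1}{(z_0+\beta Y)^2}\le-\beta.$$
Given $Y$, the other components are Gaussian with standard deviation $\beta Y/(z_0+\beta Y)$. So the law of $y_1$, restricted to $Y\ge z_0\varepsilon^{1/d}$, has density at most $Cz_0\varepsilon^{-(d-1)/d}$. The excluded event has probability at most $2z_0^2\varepsilon^{1/d}$. Also, $\|y_1\|\le1+2E+\|G\|$, which exceeds $A=C\log(2/\varepsilon)$ with probability at most $\varepsilon$.

The free chain commutes with rotations. If $y_1$ were uniform on the ball of radius $A$, then $\hat u_n$ would be uniform on the sphere, and $|m_n|\le\varepsilon$ would have probability at most $C\varepsilon$. Comparing densities,
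$$\mathbb P(|m_n|\le\varepsilon)\le2z_0^2\varepsilon^{1/d}+\varepsilon+Cz_0A^d\varepsilon^{1/d}\le Cz_0^2\varepsilon^{1/(d+1)}.$$
A probability can only increase when raised to the power $(d+1)\theta<1$. Hence $\mathbb P(|m_n|\le\varepsilon)\le Cz_0^{q^*}\varepsilon^\theta$, and integration finishes the proof. ∎

**Lemma B.2.** *Let $0<q<\theta$. For $z_0\ge1$ and $Z\ge2$,*
$$\mathbb P\big(\max_{n\le\nu}z_n>Z\big)\le Cz_0^{q^*}Z^{-q}.$$

*Proof.* We work with the free chain and write $\bar z=1+z$.

*One firing.* There is $z_*\ge1$ such that
$$\mathbb E(\bar z^+)^{2q}\le C\bar z^{2q}\quad(z\ge0),\qquad\qquad \mathbb E[(\bar z^+)^q;\text{ no flip}]\le\bar z^q\quad(z\ge z_*). \tag{7}$$
For $z\le1$, the first bound follows from Lemma A.3. For $z\ge1$, it follows from $\bar z^+/\bar z\le(1+\beta XY)/|1-\beta XY|$ and Proposition A.1(iii). Without a flip, $\bar z^+/\bar z\le(1+z^{-2})/(1-\beta XY)$. Dominated convergence and $F(q)<1$ give the second bound.

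*A flip followed by a blind firing.* Suppose $z_k\ge1$, and put $\mu=|m_k|z_k$. Let $B_k$ be the event that firing $k$ is a flip and that firings $k$ and $k+1$ are both blind. We claim that, given the past, $\mathbb P(B_k)\le C\mu^{-1/4}$. We may assume that $\mu$ is large.

If $m_k>0$, blindness requires $\hat v^\top G\le-\mu-\kappa$, which has probability at most $C/\mu$. This bound holds at any positive depth.

If $m_k<0$, then outside an event of probability $C\mu^{-1/4}$, a flip has $\beta XY-1\ge\mu^{-1/4}$ and $E,\|G\|\le\mu^{1/10}$. In that case $z_kY\|G\|\le\mu^{1/5}$ and $J\le3\mu^{1/5}$. By (4),
$$m_{k+1}z_{k+1}\ge\frac{\mu^{3/4}-\mu^{1/5}}{9\mu^{2/5}}\ge\mu^{1/4}.$$
The previous case, applied to firing $k+1$, proves the claim.

By Cauchy–Schwarz, (7) and $q<1/8$, we obtain
$$\mathbb E[\bar z_{k+2}^q;B_k\mid z_k,\hat u_k]\le Cz_k^q\min(1,\mu^{-1/8})\le C\min(z_k,|m_k|^{-1})^q. \tag{8}$$

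*A whole run.* Call firing $k$ a *break* if it is a flip or if $z_k<z_*$. We bound $\mathbb E[\bar z_n^q;\nu\ge n]$ by splitting according to the last break $k\le n-2$. If there is none, (7) bounds the contribution by $C\bar z_0^q$.

Otherwise, integrate out the firings after $k+1$ in reverse order. By (7), firing $n-1$ costs a factor at most $C$, and the others cost a factor at most $1$. The part with $z_k<z_*$ then contributes at most $C$. The part with $z_k\ge z_*$ contributes at most $Cz_0^{q^*}$, by (8) and, when $k\ge1$, Lemma B.1. Therefore
$$\mathbb E[\bar z_n^q;\nu\ge n]\le C(n+1)z_0^{q^*}.$$

By Lemma A.4, $\nu\le C\log Z$ with probability at least $1-1/Z$. Markov's inequality and a union bound give the lemma with an extra factor $\log^2Z$. Running the argument with a slightly larger $q$ removes this factor. ∎

**Corollary B.3.** *Let $0<q<\theta$, $Z\ge2$ and $Z_0\ge1$. Given a history with $z_n\le Z_0$, the following event has probability at most $CZ_0^3Z^{-q}$: we have $z_{n+1}\ge1$, and $z_j>Z$ for some $j>n$ such that firings $n+1,\dots,j-1$ are blind.*

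*Proof.* Apply Lemma B.2 at firing $n+1$. Since $q^*<1/4$, Lemma A.3 gives $\mathbb E[z_{n+1}^{q^*};z_{n+1}\ge1]\le CZ_0^3$. ∎

**Lemma B.4.** *Let $\theta<q<1$. There is $Z_1$ such that the open cone $\mathcal T=\{z>Z_1,\ m<-1/2\}$ has the following property. From any state in $\mathcal T$ and for any $Z\ge2$, with probability at least $cZ^{-q}$ the depth exceeds $Z$ after at most $C\log Z$ firings, all blind.*

*Proof.* Choose $\delta>0$ so that the integral defining $F(q)$, restricted to $\delta\le\beta s\le1-\delta$, exceeds $1$. Call a firing of the free chain *good* if $\delta\le\beta XY\le1-\delta$ and $\|G\|\le\sqrt z$.

A good firing has $\beta Y\|G\|\le z^{-1/2}$. For large $z$, it therefore multiplies the depth by a factor in $[1+\delta/2,\,2/\delta]$ and rotates $\hat u$ by at most $z^{-1/2}/\delta$. The total rotation along a good run from $\mathcal T$ is $O(Z_1^{-1/2})$. For large $Z_1$, such a run keeps $m\le-1/4$, and it is blind by (3).

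By Proposition A.1(iii), $\mathbb E[(z^+/z)^q;\text{ good}]\ge1$ for large $z$. So $z_n^q\mathbf 1\{\text{firings }0,\dots,n-1\text{ are good}\}$ is a submartingale. Assume $z_0\le Z$, as otherwise there is nothing to prove. Stop when the depth exceeds $Z$ or a firing is not good, which takes at most $C\log Z$ firings. Optional stopping gives $1\le z_0^q\le(2Z/\delta)^q\,\mathbb P(\text{a good run exceeds }Z)$. ∎

### B.2 Proof of Theorem 3.1

Condition (2) implies $z_0\ge0$, $m_0=-1$ and $\kappa<z_0$. Lemma A.4 shows that $\tau$ is finite.

For the upper bound, take $0<q<\theta$, $Z=\sqrt{\log T}$ and $N=\lceil C\log Z\rceil$. If $\tau>T$, one of three events occurs.

1. We have $\nu\ge N$. This has probability at most $1/Z$.
2. We have $\nu<N$ and $\max_{n\le\nu}z_n>Z$. This has probability $O(NZ^{-q})$. If $z_0\ge1$, use Lemma B.2. Otherwise, sum Corollary B.3 over the possible indices at which the depth first reaches $1$.
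3. One of the first $N$ waiting times is spent at depth at most $Z$ and exceeds $T/N$. This has probability at most $N^2/(T\bar\Phi(Z))=T^{-1/2+o(1)}$.

For the lower bound, take $\theta<q<1$. Along the path with $G=0$ and $\beta XY=1/2$, we have $m=-1$ and $z^+=2(z+\beta Y)$. Also $v^\top x<0$, because $X\ge z_0>\kappa$. This path enters $\mathcal T$ after finitely many firings. By continuity, the chain enters $\mathcal T$ through blind firings with positive probability.

Now apply Lemma B.4 with $Z=2\sqrt{\log T}$. Beyond this depth the firing rate is at most $T^{-2}$, so the next wait exceeds $T$ with probability tending to one. Thus $\mathbb P(\tau>T)$ is at least a constant multiple of $(\log T)^{-q/2}$. Let $q\to\theta$ in both bounds. ∎

### B.3 Proof of Theorem 3.2

In this proof constants do not depend on $\alpha$. We use the free chain, in which the pairs $(E_n,\|G_n\|)$ are i.i.d. Put $\ell=2\log(1/\beta)$ and $n_1=\lceil\beta^{-3/2}\rceil$. Let $n_2$ be the first $n\ge n_1$ with $\beta E_n>1-\beta^2$. Then $n_2-n_1$ is geometric with parameter $e^{-1/\beta+\beta}$, so
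$$n_2e^{-1/\beta}\Longrightarrow\mathrm{Exp}(1). \tag{9}$$

With probability tending to one, all of the following hold:

- $E_n,\|G_n\|\le\ell$ for $n<n_1$, and $\|G_n\|\le n$ for $n\ge n_1$;
- for every $n\ge n_1$, at least $n/3$ of $E_0,\dots,E_{n-1}$ exceed $1$;
- $1+\beta^2\le\beta E_{n_2}\le3/2$.

These follow respectively from union bounds, the strong law of large numbers, and memorylessness. We work on this event.

**The firings $n<n_1$.** By Proposition A.1(ii), $(1-2\beta\ell)^2\le J^2\le1-\beta XY$ for small $\beta$. Hence $z^+\ge(z+\beta Y)(1+\beta XY/2)$.

If $E\ge1$, then $Y(X+1)\ge1$. This gives $XY\ge1/2$ when $z\ge1$, and $Y\ge0.4$ when $z\le1$. In both cases $z^+-z\ge\beta\bar z/8$. Therefore
$$\frac\beta9\mathbf 1\{E_n\ge1\}\le\log\frac{\bar z_{n+1}}{\bar z_n}\le C\beta\ell. \tag{10}$$

Condition on all the pairs $(E_n,\|G_n\|)$. Firing $n$ then rotates $\hat u_n$ through a fixed angle $\phi_n\le C\beta\ell^2$ in a symmetric random direction. So $\hat u_n/\prod_{j<n}\cos\phi_j$ is a martingale. Its total variance at $n_1$ is $\prod_{j<n_1}\cos^{-2}\phi_j-1\le C\beta^{1/2}\ell^4$. By Doob's inequality, $\max_{n\le n_1}\|\hat u_n+\hat v\|\le\beta^{1/5}$ with probability tending to one. All these firings are then blind, since (3) gives
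$$v^\top x/\|\tilde v\|\le-(1-\beta^{1/5})z_0+\beta^{1/5}\ell+\kappa<0.$$

**The firings $n_1\le n\le n_2$.** We show by induction that $\log\bar z_n\ge\beta n/30$. The case $n=n_1$ follows from (10).

Since $\beta\ge n^{-2/3}$, the inductive hypothesis gives $z_n\ge n^{10}$ for small $\beta$. We also have $E_n\le n$ and $|1-\beta E_n|\ge n^{-2}$. By (4) and Proposition A.1(ii),
$$\log\frac{z_{n+1}}{z_n}=-\log|1-\beta E_n|+O(n^{-6}),\qquad \hat u_{n+1}=\operatorname{sign}(1-\beta E_n)\,\hat u_n+O(n^{-6}). \tag{11}$$
So the lower bound in (10) persists, up to errors whose sum is $o(1)$. This gives $\log\bar z_{n+1}\ge\beta(n+1)/27-o(1)$ and completes the induction.

It follows that $\hat u_n=-\hat v+o(1)$ uniformly for $n\le n_2$, and these firings are blind by (3). It also follows that $\hat u_{n_2+1}=\hat v+o(1)$, and that $\zeta:=z_{n_2+1}$ is the largest depth so far.

Given $n_2$, the terms $-\log(1-\beta E_n)$ for $n_1\le n<n_2$ are i.i.d. in $[0,\ell]$, with mean $(1+o(1))\beta$. Chebyshev's inequality and (9)–(11) give, in probability,
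$$\log\zeta=(1+o(1))\beta n_2. \tag{12}$$

**The firing $n_2+1$.** With probability tending to one, this firing has $Y\le1$. Then $x=\zeta((\hat v,0)+o(1))$ and $v^\top x=(\|\tilde v\|+o(1))\zeta$. So it is the firing at time $\tau$.

Given the depths, $\tau+1$ is a sum of $n_2+2\le\zeta$ geometric waiting times, whose largest mean is $1/\bar\Phi(\zeta)$. Hence $\log\tau=(1+o(1))\zeta^2/2$ in probability, which also gives $p(w_\tau)=\tau^{-1+o(1)}$. By (9) and (12), $\log\log\tau/(2\beta e^{1/\beta})\Rightarrow\mathrm{Exp}(1)$. This is the stated law, because $1/\beta=1/(2\alpha)-\lambda/2$.

Up to time $\tau$, the bounds on $J$ give $a\le2\|u_0\|$. Each blind firing adds at most $\beta aY$ to $|b|$, so $\|w_\tau\|\le C\beta^{-1/2}\ell$. Also $w_\tau^\top x_\tau=aY=O(1)$. Therefore
$$u_{\tau+1}=\gamma\zeta^2(\tilde v+o(1)),\qquad b_{\tau+1}=O(\gamma\zeta). \tag{13}$$
Since $\gamma\zeta^2=(1+o(1))4\alpha\log\tau$, this gives the limit of $w_{\tau+1}$.

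Finally, at each $t\le\tau$, either $z=\zeta$, or $z\ge z_0>\kappa$ and $\hat u=-\hat v+o(1)$. In both cases the two active half-spaces overlap with probability $o(1)$. Inequality (5) gives the claim about the loss. ∎

## Appendix C: Large Updates

**Lemma C.1 (The residual is often large).** *If $-b>8|v_{d+1}|$ and $0<y\le z/20$, then*
$$\mathbb P(|r|\ge ay/4,\ Y\le6y)\ge\tfrac12\,yz\,e^{-6yz-18y^2}.$$

*Proof.* Fix $G$ with $\hat v^\top G\ge0$, an event of probability at least $1/2$. Suppose that $|r|\le aY/4$ holds both at some $Y_1\in[y,2y]$ and at some $Y_2\in[5y,6y]$.

Then $v^\top x\le2.5ay$ at $Y_1$, and $v^\top x\ge3.75ay$ at $Y_2$. So the slope $\tilde v^\top\hat u$ is at least $a/4$. At $Y_1$ this gives $v^\top x\ge az/4-|v_{d+1}|>az/8\ge2.5ay$, a contradiction.

Hence $|r|\ge ay/4$ throughout one of the two intervals. By (6), each has probability at least $yz\,e^{-6yz-18y^2}$. ∎

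For $M\ge1$, call a firing an *$M$-kick* if $\|\xi\|\ge4M$ and $\gamma|r|\|\xi\|\ge4M(1+\|w\|)$. By the triangle inequality, an $M$-kick lands in
$$\mathcal B_M=\{w:\ a\ge M,\ |z|\le1/M\}.$$

**Lemma C.2 (Kicks).** *Fix $M,A\ge1$ and $\varepsilon>0$. Given $W_n=w$ with $\|w-v\|\ge\varepsilon$, the probability that firing $n$ or $n+1$ is an $M$-kick is*

*(i) at least $c$ if $\min(\|w\|,z)\le A$;*

*(ii) at least $ce^{-C\max(z,0)}$ in all cases.*

*Proof.* (i) Take any sequence $w^k$ of admissible states. It suffices to bound the probability below along a subsequence. We may assume that $\|w^k\|$ converges in $[0,\infty]$, that $w^k/\|w^k\|\to e$, that $\hat u^k\to\hat u$, and that $z^k\to z\in[-\infty,\infty]$. We may also assume that $m^k\ge0$ for all $k$ or $m^k<0$ for all $k$.

*Case 1: $z<\infty$.* The set $\Omega=\{\xi:e^\top x>0\}$ is a half-space, or all of $\mathbb R^d$ if $z=-\infty$. Any closed ball in $\Omega$ eventually lies in the firing region. Its conditional probability is then at least its Gaussian measure. So it suffices to find one such ball consisting of $M$-kicks for all large $k$.

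If $\|w^k\|\to\infty$, then $r/\|w^k\|\to e^\top x$ locally uniformly, and a ball far inside $\Omega$ works.

Otherwise $w^k\to w\neq v$, and $r\to w^\top x-\sigma(v^\top x)$ locally uniformly. Far along a ray in $\Omega$ with direction $\omega$, this limit equals $(w-v)^\top x$ if $\tilde v^\top\omega>0$, and $w^\top x$ if $\tilde v^\top\omega<0$. A nonzero affine function is bounded away from zero far along almost every ray. So a suitable ball exists unless $w=0$, $z$ is finite and $\hat u=-\hat v$.

*Case 2: $z=\infty$ and $m^k\ge0$.* Here $\|w^k\|\le A$ eventually, so $a^k\to0$. By Proposition A.1, $r\le-1/2$ with probability bounded below. Since $\|\xi\|\ge z^k\to\infty$, such a firing is an $M$-kick for large $k$.

These two cases use a single firing, and they cover every bounded sequence with $m^k\ge0$ that stays away from $v$. They therefore also prove the following fact:

$(\ast)$ The probability of an immediate $M$-kick is bounded below on every bounded subset of $\{m\ge0\}$ at positive distance from $v$.

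*Remaining cases.* Now $m^k<0$, $a^k\to0$, the sequence $w^k$ is bounded, and $z^k$ is bounded below. The variables $Y$, $XY$ and $\|G\|$ are tight uniformly in $k$. By Lemma A.4 and (4), with probability bounded below the firing is blind and gives $m^+\ge0$, $\|u^+\|\le Ca^k$ and $\|w^+\|\le C$. Idle steps preserve these properties. For large $k$ they place the weights at distance at least $\|\tilde v\|/2$ from $v$. Apply $(\ast)$ to the next firing.

(ii) Put $y=64M/\gamma$. By (i), we may assume that $\|w\|$ and $z$ both exceed $20y+16\|v\|$. Then $|b|\ge\|w\|/2$, and Lemma C.1 gives $|r|\ge ay/4$ with probability at least $ce^{-Cz}$. On that event $\|\xi\|\ge z\ge4M$ and $\gamma|r|\|\xi\|\ge16M|b|\ge4M(1+\|w\|)$. ∎

**Lemma C.3 (Entering the cone).** *Let $\mathcal T$ be as in Lemma B.4. For sufficiently large $M$, one step of Algorithm 1 from any $w\in\mathcal B_M$ lands in $\mathcal T$ with probability at least $c$.*

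*Proof.* Write $X=\hat u^\top\xi$. As $M\to\infty$, the updated weights divided by $\rho a$ converge to
$$\Psi(\xi)=(\hat u-\beta X\xi,\ -\beta X),$$
uniformly on compact subsets of $\{X>0\}$.

At $\xi=\hat u/\sqrt\beta$ we have $\Psi=(0,-\sqrt\beta)$. The derivative of the first component there is $-\sqrt\beta(I+\hat u\hat u^\top)$, which is invertible. So at some nearby point the first component is a small positive multiple of $-\hat v$, and $\Psi$ maps a closed ball into the open cone $\mathcal T$. Compactness of the set of directions $\hat u$ makes the bound uniform. ∎

## Appendix D: Divergence Without Regularization

Here $\lambda=0$, so $\gamma=\beta\le1/5$ and $W_{n+1}=W_n^+$.

### D.1 An Almost Monotone Quantity

The norm of $w$ can decrease at moderate depth, and the bias can increase at large depth. The following function interpolates between the two. With $e_k=(k,-1)/\sqrt{1+k^2}$, define
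$$\mathsf H(a,b)=\max_{|k|\le\gamma}e_k^\top(a,b),\qquad H(w)=\mathsf H(\|u\|,b).$$
The function $\mathsf H$ is convex, $1$-Lipschitz and nondecreasing in $|a|$. It equals the Euclidean norm on the cone $|a|\le-\gamma b$. Also $-b\le H(w)\le\|w\|$.

We have $H(w)>0$ exactly when $z>-\gamma$. In that case the maximizer is $k^*=\gamma$ for $z\le1/\gamma$, and $k^*=1/z$ for $z\ge1/\gamma$.

**Lemma D.1.** *There is $K\le\exp(C\gamma^{-4})$, with $K>16\|v\|$ and $C$ depending only on $d$ and $v$, such that*
$$f(W_n)=\frac K{\max(H(W_n),K)}$$
*is a supermartingale.*

*Proof.* Constants in this proof do not depend on $\gamma$. Since $f\le1$, we may assume $H=H(w)>K$. Put $\mathsf w=(a,b)$ and $\mathsf x=(X,1)$, and let $g(s)=\mathsf H(\mathsf w-s\mathsf x)$. This function is convex, and
$$g(0)=H,\qquad H^+\ge g(\gamma r),\qquad g(s)\ge H-s\,e_{k^*}^\top\mathsf x. \tag{14}$$
Let $\Delta=\max(H-H^+,0)$.

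**Step 1: $\Delta\le4\|v\|(1+\|G\|)$.** If $X\le1/\gamma$, then $k^*=\gamma$ and $-2\le e_\gamma^\top\mathsf x\le0$. Since $r\ge-\sigma(v^\top x)$, (14) gives $\Delta\le2\gamma\|v\|\|x\|$, which suffices.

If $X>1/\gamma$, then $1/X\le k^*\le\gamma$, so $g(s)\ge H$ for $s\le0$. Reflect the plane in the line $\mathsf x^\perp$, which is spanned by $e_{1/X}$. This sends $e_{k^*}$ to some $e_k$ with $|k|\le\gamma$. It sends $\mathsf w$ to $\mathsf w-s_0\mathsf x$, where $s_0=2aY/\|\mathsf x\|^2$. Hence $g(s_0)\ge H$, and convexity gives $g(s)\ge H$ for all $s\ge s_0$.

So $\Delta>0$ requires $0<\gamma r<s_0$. Then $r\le aY/2$, that is, $aY\le2\sigma(v^\top x)$. It follows that
$$\Delta\le s_0\|\mathsf x\|\le4\|v\|\|x\|/\|\mathsf x\|\le4\|v\|(1+\|G\|).$$

**Step 2: large depth.** Let $z\ge Z_2:=C_1/\gamma$, where $C_1\ge5$ is an absolute constant to be chosen. Then $H=\|w\|$.

If $r\le0$, we have $H^+\ge H$. If $r>0$, we have $H^+\ge-b\ge H/2$, and (14) gives $\Delta\le\gamma(aY)^2/H\le\gamma HY^2/z^2$. Since $\mathbb EY^2\le2/z^2$,
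$$\mathbb E\max(H/H^+-1,0)\le4\gamma/z^4. \tag{15}$$

Put $s_1=\gamma a/(4z)$. By Lemma C.1 with $y=1/z$, we have $|\gamma r|\ge s_1$ and $Y\le6/z$ with probability at least $e^{-7}/2$. On this event, both points $\mathsf w\pm s_1\mathsf x$ lie in the cone where $\mathsf H$ is the norm. Hence
$$g(\pm s_1)^2\ge H^2-\frac{3\gamma a^2}{z^2}+\frac{\gamma^2a^2}{16}\ge H^2\Big(1+\frac{\gamma^2}{64z^2}\Big).$$
Convexity extends this bound to $g(\gamma r)$, so $H/H^+\le1-\gamma^2/(256z^2)$. For large $C_1$ this gain outweighs (15). Thus $\mathbb E[H/H^+]\le1$, and $\mathbb Ef(w^+)\le f(w)$.

**Step 3: moderate depth.** Let $-\gamma<z<Z_2$. Then $a\ge H/(2Z_2)$, so $a\ge6\|v\|$ if $K\ge12Z_2\|v\|$.

Put $y_*=10Z_2/\gamma$. The event $\{y_*\le Y\le y_*+1,\ \|G\|\le y_*\}$ has probability at least $\eta=\exp(-C\gamma^{-4})$. On it, $\sigma(v^\top x)\le3\|v\|Y\le aY/2$, and so
$$H^+\ge-b^+\ge a(\gamma Y/2-\gamma)\ge4Z_2a\ge2H.$$
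By Step 1, $\mathbb P(\Delta>\sqrt H)\le C/H$. Therefore
$$\mathbb Ef(w^+)\le f(w)\Big(1-\frac\eta2+\frac2{\sqrt K}+\frac CK\Big).$$
Taking $K$ to be a large multiple of $\eta^{-2}$ meets all the requirements. ∎

### D.2 Proof of Theorem 3.3

(a) The supermartingale $f(W_n)$ converges almost surely. If its limit is zero, then $\|W_n\|\ge H(W_n)\to\infty$. Otherwise $\sup_nH(W_n)\le A$ for some integer $A\ge1/\gamma$.

Fix such an $A$ and a rational $\varepsilon>0$. The condition $H(w)\le A$ implies $\min(\|w\|,z)\le A$. Choose $M$ so large that $H>A$ on $\mathcal B_M$. Apply Lemma C.2(i) and Lévy's conditional Borel–Cantelli lemma, separately along even and odd indices. Almost surely, if $H(W_n)\le A$ and $\|W_n-v\|\ge\varepsilon$ for infinitely many $n$, then an $M$-kick occurs. This is incompatible with $\sup_nH(W_n)\le A$. So $W_n\to v$ on that event.

Now suppose $\|w_t\|\to\infty$. Along a subsequence on which the depth tends to infinity, (5) gives $\liminf L(w_t)\ge L(0)$. Along a subsequence on which it is bounded above, $\mathbb E_x\sigma(w_t^\top x)^2$ is at least a constant multiple of $\|w_t\|^2$, so $L(w_t)\to\infty$. Thus $\liminf R_T\ge L(0)$.

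(b) Since $f=1$ near $v$, the supermartingale property gives
$$\mathbb P(w_t\to v)\le f(w_0). \tag{16}$$
From any $w_0\ne v$, Lemma C.2 gives a positive probability of reaching $H\ge2K$. From there, (16) and (a) give divergence with probability at least $1/2$. Fatou's lemma gives the claim about $\mathbb E[R_T]$.

(c) By (13), $H(w_{\tau+1})\ge\zeta$ with probability tending to one. By (9) and (12), $\gamma^4\log\zeta\to\infty$ in probability. So $f(w_{\tau+1})\to0$ in probability. Apply (16) at time $\tau+1$. ∎

## Appendix E: Regret With $L_2$ Regularization

Here $\rho<1$, and constants may also depend on $w_0$. For large $Z$, put
$$Z_0=(\log Z)^{3/4},\qquad S=\min\{n:z_n>Z\}.$$

### E.1 Reaching a Given Depth

**Lemma E.1.** *With probability $1-O(1/Z)$, every firing $n<\min(S,Z)$ with $z_n>Z_0$ has two properties: $\|W_n\|\le e^{-Z}$, and if the firing is informative then $z_{n+1}<0$.*

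*Proof.* We exclude three events at each firing $n<\min(S,Z)$.

- The input has $\|x\|>2Z$.
- We have $0<v^\top x\le e^{-Z/2}$.
- We have $z_n>Z_0$, and fewer than $Z^3$ idle steps immediately precede the firing.

Each has probability $O(Z^{-2})$. For the first, use Gaussian tails. For the second, (3) and Proposition A.1(i) bound the density of $v^\top x$ by $CZ$, using $X$ if $m^2\ge1/2$ and $G$ otherwise. The third has probability at most $(Z^3+1)\bar\Phi(Z_0)$.

Every firing satisfies
$$1+\|w^+\|\le C\|x\|^2(1+\|w\|). \tag{17}$$
So the norm stays below $e^{Z^2}$ throughout these firings. If $z_n>Z_0$, the preceding idle steps give $\|W_n\|\le\rho^{Z^3}e^{Z^2}\le e^{-Z}$. If the firing is also informative, then $b^+\ge\gamma e^{-Z/2}-(1+2Z)e^{-Z}>0$. ∎

**Lemma E.2.** *For every sufficiently small $\delta>0$,*
$$\mathbb P\big(Z^{\theta-2\delta}\le S\le Z^{\theta+2\delta}\big)\ge1-CZ^{-\delta/2}.$$

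*Proof.* *Lower bound.* Suppose that $S<Z^{\theta-2\delta}$ and that the event of Lemma E.1 holds. Let $n<S$ be the last index with $z_n\le Z_0$, which exists for large $Z$. Then $z_{n+1}>Z_0\ge1$. Firings $n+1,\dots,S-1$ are blind, since an informative one would make the depth negative.

Apply Corollary B.3 with $q=\theta-\delta$ and sum over $n$. The probability of this situation is at most $CZ^{\theta-2\delta}Z_0^3Z^{-\theta+\delta}\le CZ^{-\delta/2}$.

*Upper bound.* We first note that, for a small fixed $\varepsilon$,
$$\mathbb P\big(\|W_n-v\|\ge\varepsilon\mid W_{n-1}^+\big)\ge c. \tag{18}$$
Indeed, at most one of the points $\rho^jW_{n-1}^+$ lies within $\varepsilon$ of $v$. If one does, its probability is at most $p(W_{n-1}^+)\le(1+p(v))/2<1$.

Call $n$ a *stop* if $z_n>Z$, or if both $z_n>Z_0$ and $\|W_n\|>1$. Take $\mathcal T$ from Lemma B.4 with $q=\theta+\delta$, and take $M$ from Lemma C.3. Suppose that $\|W_n-v\|\ge\varepsilon$ and that $n$ is not a stop. Consider three successive events.

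1. An $M$-kick occurs within two firings. By Lemma C.2, this has probability at least $ce^{-CZ_0}$.
2. The next step lands in $\mathcal T$. By Lemma C.3, this has conditional probability at least $c$.
3. The depth exceeds $Z$ within $C\log Z$ more firings. By Lemma B.4, this has conditional probability at least $cZ^{-\theta-\delta}$.

Together with (18), this shows that each block of $C\log Z$ firings contains a stop with conditional probability at least $Z^{-\theta-\delta-o(1)}$. So a stop occurs by index $Z^{\theta+2\delta}<Z$, except with probability at most $\exp(-Z^{\delta/2})$. On the event of Lemma E.1, the first stop is $S$. ∎

### E.2 Proof of Theorem 3.4

(a) With $Z=2\sqrt{\log T}$, firing $S$ occurs before time $T$ with probability at most $T\bar\Phi(Z)\le1/T$. Otherwise $N_T\le S$.

With $Z=\sqrt{\log T}$, the first $\min(S,\lfloor Z\rfloor)$ firings take expected time at most $Z/\bar\Phi(Z)=T^{1/2+o(1)}$. They therefore occur before time $T$, except with probability $T^{-1/2+o(1)}$.

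By Lemma E.2,
$$(\log T)^{\theta/2-\delta}\le N_T\le2(\log T)^{\theta/2+\delta}$$
with probability $1-O((\log T)^{-\delta/4})$. The errors are summable along $T_j=\lceil\exp(2^j)\rceil$. The Borel–Cantelli lemma and the monotonicity of $N_T$ prove (a).

(b) Almost surely, $\max_{t\le T}\|x_t\|^2\le C\log T$ for all large $T$. By (17) and (a),
$$\max_{t\le T}\|w_t\|\le(1+\|w_0\|)(C\log T)^{N_T}=T^{o(1)}.$$
The weights decay geometrically between firings, so
$$\sum_{t<T}\big(\|w_t\|+\|w_t\|^2\big)\le\frac{N_T+1}{1-\rho}\,T^{o(1)}=T^{o(1)}. \tag{19}$$
Now use $|L(w)-L(0)|\le\|w\|^2+2\|w\|\|v\|$.

(c) By (19), $\|w_t\|\le\|v\|/2$ for infinitely many $t$. Idle steps shrink the norm, so $\|W_n\|\le\|v\|/2$ for infinitely many $n$. Lemma C.2(i) and the conditional Borel–Cantelli lemma show that $w_t$ visits every $\mathcal B_M$ infinitely often. On $\mathcal B_M$ we have $\|w\|\ge M$ and $p(w)\ge\bar\Phi(1/M)$. Letting $M\to\infty$ proves (c). ∎
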